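# Pure Interleaving Search in Linear Time on a Word RAM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rozplokhas and Boulytchev showed that scheduling can make the running time of miniKanren quadratic in the number of search steps. We show that this overhead can be removed without changing the stream of answers. For the reference semantics of interleaving search used in their work, we give a deterministic word-RAM evaluator that outputs the results of the first $n$ steps, in their exact order, in time $O(W_n)$. Here $W_n$ is the cost of the unifications and other primitive operations of those steps. The primitive operations may have arbitrary costs, but must be free of side effects, since some of them are run early. The bound holds for every program and every $n$, so it covers infinite searches and the time to the first answer. A terminating search runs within a constant factor of depth-first search with the same primitives.

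## 1 Introduction

The relational languages of the miniKanren family [6] search by alternating between the branches of every disjunction [10]. This *interleaving search* is complete. It also fixes the order of answers, and so decides what a user who asks for a few of them will see.

Rozplokhas and Boulytchev [14] found that interleaving can be expensive even when every unification is cheap. They distinguish the number $d$ of search steps from the *scheduling factor* $t$, which also counts the work of finding the next goal in a tree of suspended conjunctions and disjunctions.

```
appendᵒ a b r = (a ≡ Nil ∧ r ≡ b) ∨
    fresh h t u . (a ≡ Cons(h,t) ∧ appendᵒ t b u ∧ r ≡ Cons(h,u))

bitsᵒ k r = (k ≡ O ∧ r ≡ Nil) ∨
    fresh j u . (k ≡ S(j) ∧ ((bitsᵒ j u ∧ r ≡ Cons(0,u)) ∨
                             (bitsᵒ j u ∧ r ≡ Cons(1,u))))
```
**Fig. 1.** Two sources of scheduling overhead.

Their leading example is `appendᵒ` (Fig. 1). Each recursive call leaves a conjunction pending, each step walks through the resulting chain, and $t=\Theta(d^2)$. Such chains can be stored as lists and skipped, but `bitsᵒ` shows that this is not enough. On the numeral $k$ it makes $d=\Theta(k2^k)$ steps, and an average step swaps the branches of $\Theta(\log d)$ disjunctions. Meanwhile, intermediate answers insert new disjunctions at every level, and each insertion shifts the schedule of everything below it.

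Does this cost belong to the search strategy, or only to its implementations? We show that it belongs to the implementations. Let $W_n$ be the time that the first $n$ steps would take if scheduling were free.

> **Main result (Theorem 5.5).** For the semantics of [15] with pure primitive operations, one deterministic word-RAM evaluator outputs the results of the first $n$ steps of any program, in order, in time $O(W_n)$, for all $n$ simultaneously.

The analysis in [14] assumes disjunctive normal form, termination, and ground and unique answers, and it leaves interrupted searches open. Our theorem needs none of those assumptions on programs, and it applies wherever the search is interrupted. Its own assumptions are listed in Section 2.

The construction has three parts. We first prove counting bounds that hold for every run (Section 3). We then schedule states of polylogarithmic size in constant amortized time per step (Section 4). Finally, we let the remaining parts of the state run slightly ahead of one another and report their progress in batches, postponing each expensive unification until its turn (Section 5). Section 6 draws the consequences for cost analysis. All proofs are in Appendix A.

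## 2 Background: Semantics and Cost Model

We use the operational semantics of Rozplokhas, Vyatkin and Boulytchev [15], in the form given in [14]. A *goal* $g$ is a unification, a conjunction, a disjunction, the introduction of a fresh variable, or a call of a relation. An *environment* $e$ holds a substitution and a variable counter. A *task* is a pair $z=\langle g,e\rangle$. The *states* are

$$s ::= z \;\mid\; s\oplus s \;\mid\; s\otimes g .$$

Every state has one transition $(l,\hat s)$. The *label* $l$ is either $\circ$, for a *silent* step, or an environment, called an *answer*. The successor $\hat s$ is a state or the terminal symbol $\Diamond$.

The transition of a task is its *outcome*. We need only the possible shapes of outcomes:

- a unification gives $(\circ,\Diamond)$ or $(e,\Diamond)$;
- a fresh variable or a call gives $(\circ,z')$;
- a disjunction gives $(\circ,z_1\oplus z_2)$;
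- a conjunction gives $(\circ,z'\otimes g)$.

The other transitions are determined by Fig. 2.

| transition of $s$ | transition of $s\oplus r$ | transition of $s\otimes g$ |
|---|---|---|
| $(\circ,\Diamond)$ | $(\circ,\ r)$ | $(\circ,\ \Diamond)$ |
| $(e,\Diamond)$ | $(e,\ r)$ | $(\circ,\ \langle g,e\rangle)$ |
| $(\circ,s')$ | $(\circ,\ r\oplus s')$ | $(\circ,\ s'\otimes g)$ |
| $(e,s')$ | $(e,\ r\oplus s')$ | $(\circ,\ \langle g,e\rangle\oplus(s'\otimes g))$ |

**Fig. 2.** Interleaving search.

A query is a single task. Its *trace* is the resulting sequence of transitions, of length $d\le\infty$. We write $z_i$ for the task evaluated by step $i$.

We view a state as a tree with tasks at the leaves, unary $\otimes$-nodes and binary $\oplus$-nodes. Its size $|s|$ is the number of vertices. A step *visits* the vertices of the leftmost path, and $t$ is the total number of visits. Nodes keep their identity from step to step, and so do the two *sides* of a $\oplus$-node when they are swapped. The rules have three immediate properties.

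- **(R1)** Visits to a $\oplus$-node alternate between its sides.
- **(R2)** A step creates at most one $\oplus$-node and increases the size by at most 2.
- **(R3)** An existing vertex gains an ancestor only when a $\oplus$-node is inserted immediately above a visited $\otimes$-node. A $\otimes$-node disappears only together with everything below it.

Goals and environments, including the answers we output, are passed by pointer. A routine $\mathsf{eval}$ computes the outcome of a task $z$ in a finite number $c(z)\ge1$ of instructions. This includes substitution lookups and the occurs check, if there is one. Put

$$W_n=c(z_1)+\dots+c(z_n).$$

Our results rest on the following assumptions.

- **Semantics.** The order to be reproduced is that of Fig. 2. Implementations that swap only at designated suspensions [8, 12] have a different order, which we do not treat.
- **Purity.** The outcome and cost of $\mathsf{eval}$ depend only on the task, and $\mathsf{eval}$ writes only to memory that it allocates. It can therefore be run early or abandoned. Costs are not known in advance.
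- **Machine.** We use a word RAM with the usual arithmetic and bitwise operations. A word can address the input and $O(W_n)$ further cells.

All logarithms are binary.

## 3 Counting Visits

Our evaluator advances some substates ahead of the rest. The first lemma lets us regard everything it does as part of the one true trace.

**Lemma 3.1.** *Let $r$ be a substate of a state in the trace. The later steps that enter $r$ take it through its own trace, and every step of that trace is eventually made.*

A $\oplus$-node can be visited often only if both of its sides do much work. This gives a logarithmic bound on average, even for steps that do not form a prefix of the trace.

**Lemma 3.2.** *Let $M$ be a set of $m\ge1$ steps. For each $\oplus$-node $v$ created by a step of $M$, let $a_v$ be a number such that the first $a_v$ visits to $v$ belong to $M$. Then $\sum_v a_v\le m+2m\log m$.*

Expensive tasks will be scheduled one at a time. A single step may visit linearly many $\oplus$-nodes, so we need to know that a small set of steps cannot account for most of the visits.

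**Lemma 3.3.** *Let $Z$ be any subset of the first $n$ steps. The steps of $Z$ together make at most $n+2|Z|(1+\log n)^2$ visits to $\oplus$-nodes.*

Finally, for $\oplus$-nodes $u$ and $v$, call $v$ an *open ancestor* of $u$ if, in some state of the trace, $v$ is a proper ancestor of $u$ with no $\otimes$-node between them.

**Lemma 3.4.** *All open ancestors of $u$ are already open ancestors in the state in which $u$ first appears. By then, the $h$-th of them from below has been visited at least $2^h-1$ times.*

## 4 Scheduling of Small States

In this section all steps are made in their proper order.

A *$K$-box* is a data structure that is initialized with a state of size at most $K$ and makes up to $K$ steps of its trace. A step consists of two operations:

- $\mathsf{next}$ returns the task to be evaluated, and remembers it in case it is asked again;
- $\mathsf{resume}$ takes the outcome of that task, returns the label of the step, and says whether $\Diamond$ has been reached.

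Between steps a box can be dismantled into an explicit state. A box that has made $K$ steps without finishing *expires*. By (R2), its state then has size at most $3K$.

An implementation of boxes is *linear* if initializing a box with $s$, making $m$ steps and dismantling it take $O(|s|+m)$ time in total, not counting $\mathsf{eval}$.

We represent a larger state by placing all its tasks in $K$-boxes. Each node outside the boxes is of one of three kinds:

- a *$\otimes$-frame* is any $\otimes$-node outside the boxes;
- a *$\oplus$-frame* is a $\oplus$-node, one side of which is a designated box, its *side box*;
- a *fork* is any other $\oplus$-node.

A box that is not a side box is an *end box*. Apart from side boxes, each frame has one child, so frames form maximal chains. We call these *spines*, and call what lies below a spine its *hole*. A nonempty spine is *busy* if it contains a $\oplus$-frame and *idle* otherwise.

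The procedure $\mathsf{split}(s)$ builds such a representation. If $|s|\le K$, it makes a box. Otherwise, a $\otimes$-root becomes a frame. A $\oplus$-root with a child of size at most $K$ becomes a frame with that child as its side box. Any other root becomes a fork. The remaining children are split recursively.

The representation is maintained as follows.

- A task created at a $\otimes$-frame goes into a new box. If a $\oplus$-node is created with it, that node is a frame with this side box.
- If the other side of a $\oplus$-frame finishes, the side box becomes an end box.
- An expired box is dismantled and split. If it was a side box, its frame becomes a fork, which cuts the spine in two.

**Lemma 4.1.** *Suppose that $K$-boxes have a linear implementation, that we start from $\mathsf{split}(s)$, and that the boxes make $m$ steps altogether. Then:*

1. *at most $\lfloor |s|/K\rfloor+2m/K$ forks are created;*
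2. *the boxes and $\mathsf{split}$ take $O(|s|+m)$ time;*
3. *$O(|s|+m)$ frames are created, and $\oplus$-frames receive $O(|s|+m)$ visits.*

*These bounds do not depend on the order in which different boxes make their steps.*

Informally, every second visit to a $\oplus$-frame ends in its side box, and the step made there pays for both visits.

A spine is stored as a doubly linked list, with a second such list threading its $\oplus$-frames. Concatenating spines, or cutting one at a $\oplus$-frame, takes constant time. A step crosses a spine in two phases.

- *Scanning* follows the second list from the top to the first frame whose side box is on the left, or to the hole if there is none. It changes nothing.
- *Ascending* starts with the transition made by that side box or hole. It swaps the scanned frames and applies Fig. 2 upwards for as long as the label is an answer or the successor is $\Diamond$. Above that point the swaps are the only effect of the rules.

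An ascent touches at most one $\otimes$-frame that it does not delete. The place of a new $\oplus$-frame in the second list is known from the scan. A crossing therefore costs $O(1)$, plus $O(1)$ for each frame scanned or deleted.

It remains to get past forks and idle spines. When there are few forks, table lookup does this. Fix $N=2^L$ with $L\ge2$, and put $b=\lceil\sqrt L\,\rceil$.

**Lemma 4.2.** *For each fixed $j$, after $O(N)$ preprocessing, $b^j$-boxes have a linear implementation. The constants depend only on $j$.*

## 5 Scheduling via Lookahead

We keep the parameter $N=2^L$, which is a guess for $W_n$. From now on, boxes are $K$-boxes with $K=b^8\ge L^4$. Forks are then so rare that we can spend polylogarithmic time on each one. However, they may still receive $\Theta(N\log N)$ visits, so we must process those visits about $L$ at a time.

### Processes and reports

A *process* has one of four forms:

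- a box;
- a nonempty spine with a process in its hole;
- a *group*, which is a nonempty binary tree of forks with processes at its leaves;
- a *buffer*, which is a stored report.

A *report* is a triple $(k,x,R)$. Here $k\ge0$ is its *counter*, $x$ is a label or a *request* $?z$ for a task $z$, and $R$ is a process or $\Diamond$.

Boxes, spines and groups represent states in the evident way, and $\Diamond$ represents itself. A report $(k,x,R)$ is *valid* for $s$ if $k$ silent steps lead from $s$ to a state $s'$ for which one of the following holds:

- $x$ is a label, the transition of $s'$ is $(x,\hat s)$, and $R$ represents $\hat s$;
- $x={?z}$, the next task of $s'$ is $z$, and $R$ represents $s'$.

A buffer represents $s$ if its report is valid for $s$. Note that a request does not consume a step.

Processes are always kept normalized. Empty spines are dropped, adjacent spines are concatenated, and a group that becomes a leaf of another group is merged into it. A group that loses its only fork *collapses* to its remaining leaf.

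### The evaluator

The procedure $\mathsf{run}(P)$ consumes a process and returns a report. To obtain at most one step we use $\mathsf{first}(P)$. It computes $(k,x,R)=\mathsf{run}(P)$ and returns the pair $(x,R)$ if $k=0$. If $k>0$, it returns $\circ$ together with the buffer $(k-1,x,R)$.

The cases of $\mathsf{run}$ are as follows.

**Buffer.** Return the stored report.

**Box.** Obtain $z$ from $\mathsf{next}$. If no outcome is stored with $z$, *attempt* $\mathsf{eval}(z)$ for at most $L^2$ instructions. If the attempt does not finish, abandon it and return $(0,?z,P)$. Otherwise call $\mathsf{resume}$ and return $(0,l,R)$. Here $l$ is the label, and $R$ is $\Diamond$, the box, or the result of splitting it on expiry.

**Idle spine.** Run the hole, obtaining $(k,x,R)$. If $x$ is a request, put $R$ in the hole; otherwise ascend with $(x,R)$. Return $k$, the request or the resulting label, and the resulting process.

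**Busy spine.** Scan to a side box or hole $Q$, and compute $(x,R)=\mathsf{first}(Q)$. If $x$ is a request, put $R$ in place of $Q$ without swapping any frames; otherwise ascend with $(x,R)$. Return $0$, the request or the resulting label, and the resulting process.

**Group.** A group $G$ has a clock $T$, initially 0, which counts its steps. Each leaf has a *due time* on this clock, computed for the present shape of the group. For a buffer with counter $k$, it is the time of the $(k+1)$-th future visit to the leaf. For any other leaf, it is the time of the next visit. A step at which no leaf is due only swaps forks and decrements a counter, and is not executed explicitly. The procedure is shown in Fig. 3.

```
T₀ := T;   E := the least multiple of L greater than T
loop
    if no leaf has due time ≤ E then
        T := E;   return (E − T₀ − 1, ∘, G)
    let Q be the leaf with the least due time D
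    (x, R) := first(Q)              -- a due buffer has counter 0
    if x is a request then T := D − 1 else T := D
    if R = ◇ then delete Q and its parent fork else replace Q by R
    if x ≠ ∘ or R = ◇ or T = E then return (D − T₀ − 1, x, G)
```
**Fig. 3.** Running a group. After a collapse, $G$ denotes the remaining leaf.

The *main loop* starts with a box $P$ holding the query. It repeatedly computes $(k,x,P):=\mathsf{run}(P)$ and outputs $k$ silent labels. If $x$ is a label, it outputs $x$ as well. If $x={?z}$, it runs $\mathsf{eval}(z)$ to completion and stores the outcome with $z$. It stops when $P=\Diamond$.

### Calendars

By (R1), a vertex $u$ at depth $h$ of a group is visited at times $f_u, f_u+p_u, f_u+2p_u,\dots$, where $p_u=2^h$, for as long as the forks above it remain. We store $f_u$ and $p_u$, together with the orientation or buffer counter that $u$ has just before time $f_u$. The current orientation or counter, and the due time, can then be computed in constant time.

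To *retime* a subtree, we first bring its orientations and counters up to date. We give its root the next visit time and the period of the position that it now occupies. Going down, the left and right children of $u$ receive the times $f_u$ and $f_u+p_u$, both with period $2p_u$.

Visit times depend only on the forks above a position. So after a replacement only the new leaf, or the group merged in, is retimed. After a deletion only the sibling subtree is retimed.

Due times are kept in a queue. Time is divided into *windows* $(iL,(i+1)L]$. An array holds, for each of the first $H$ windows, an unordered doubly linked list of the leaves due in it. Leaves due later are not listed. Initially $H=1$. When the clock reaches $HL$, we double $H$ and enter all leaves again.

When a window becomes current, its list is moved into $L$ slots with an $L$-bit occupancy mask. Due times are distinct, so each slot holds at most one leaf. With a table of lowest set bits, of size $N$, insertion, deletion and finding the first due leaf of the current window take constant time.

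### Analysis

**Lemma 5.1.** *If $P$ represents $s$ and $\mathsf{run}(P)$ returns, then its report is valid for $s$. Hence the main loop outputs the labels of the trace in order, and any task that it evaluates itself is the next task of the trace.*

Lookahead is nested: to get ahead, a group runs its leaves, and groups inside those leaves get ahead in turn. The next lemma shows that these advances add up and do not multiply. A request is *outstanding* until it reaches the main loop.

**Lemma 5.2.** *Suppose that the boxes have made $m$ steps and $F$ forks have been created. Then $F\le 2m/L^4$. The labels of all but at most $L(F+1)$ of these steps have been output, and at most $F+1$ requests are outstanding.*

For the next two lemmas, fix a finite $n\le d$ with $W_n\le N$, and consider the execution up to any moment before the $n$-th label is output.

**Lemma 5.3.** *There are $O(N)$ calls of $\mathsf{run}$, and $\oplus$-frames are scanned $O(N)$ times.*

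Informally, a group returns for one of four reasons. Completed windows are counted by Lemma 3.2, and requests by Lemma 3.3. Deletions are rare. An answer is output, consumed immediately above the group, or paid for by a busy spine.

**Lemma 5.4.** *Retiming and queue operations take $O(N)$ time.*

Restarting with doubled $N$ removes the need to guess it, and gives the main theorem.

**Theorem 5.5.** *Under the assumptions of Section 2 (the semantics of Fig. 2, a pure $\mathsf{eval}$, and a word RAM), there are a deterministic evaluator and an absolute constant $C$ with the following property. For every program, every query and every finite $n$ with $1\le n\le d$, the evaluator outputs the first $n$ labels of the trace, in order, within $C\,W_n$ instructions. It is not given $n$. If $d$ is finite, it halts within $C\,W_d$ instructions.*

## 6 Consequences for Cost Analysis

The theorem applies directly to a search that is stopped early.

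**Corollary 6.1.** *Under the same assumptions, an answer produced by step $n$ is output in time $O(W_n)$, whether or not the search terminates. If task costs are bounded by a known constant, the labels can be output with constant worst-case delay.*

For a search that runs to the end, the order of steps no longer affects the cost. By *depth-first search* we mean Fig. 2 with $s'\oplus r$ in place of $r\oplus s'$.

**Corollary 6.2.** *Under the same assumptions, if the trace is finite, then all answers can be output in interleaving order within a constant factor of the time that depth-first search spends in $\mathsf{eval}$.*

Thus the scheduling factor can be dropped from the analysis in [14]. With constant-time tasks, the recurrences for $d$ given there already bound the running time of our evaluator. Fig. 4 lists the examples from that paper in which $d$ and $t$ differ.

| goal | $d$, from [14] | $t$, from [14] | time by Theorem 5.5 |
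|---|---|---|---|
| `appendᵒ` forwards, first list of length $k$ | $\Theta(k)$ | $\Theta(k^2)$ | $O(k)$ |
| `reversᵒ` forwards, list of length $k$ | $\Theta(k^2)$ | $\Theta(k^3)$ | $O(k^2)$ |
| `multᵒ` forwards, numerals $k$ and $j$ | $\Theta(kj)$ | $\Theta(k^2j)$ | $O(kj)$ |

**Fig. 4.** Derived bounds for constant-time tasks. The programs are unchanged.

## 7 Related Work

The closest work is [14], which identified scheduling as a separate cost and estimated it for the standard representation of states. To our knowledge, no earlier evaluator reproduces this order of answers with constant overhead. The semantics comes from [15], and interleaving search from Kiselyov et al. [10]. Pfingsten and Hemann [12] formalize the sparser interleaving of μKanren [8]. Lu, Ma and Friedman [11] study fairer strategies, which change the order of answers.

Van der Ploeg and Kiselyov [13] remove the cost of left-nested binds by storing them in catenable sequences. Our idle spines use that idea. It deals with `appendᵒ`, but does not by itself avoid the swaps in `bitsᵒ`.

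Several other ingredients are borrowed:

- Swapping children along a path, and the logarithmic bound obtained from light subtrees, are familiar from skew heaps [16]. For a complete trace, Lemma 3.2 is also close to the equation for $\oplus$-states in [14].
- A $\oplus$-node acts as a rotor in the sense of [9]. The periodic order of visits in a complete binary rotor tree is used by Avin et al. [1].
- Tabulating operations on very small trees follows Gabow and Tarjan [7].
- The queue is a form of timing wheel [17] or calendar queue [2].
- Reports of silent steps resemble the null messages of distributed simulation [3].

What we add is a combination of these tools that survives insertions at every level of the state, together with bounds on nested lookahead and on the interruptions caused by expensive tasks.

Cost analyses for Prolog, such as [4, 5], count the work of depth-first execution. Corollary 6.2 shows that counts of this kind are also an adequate measure for complete runs of interleaving search.

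## 8 Discussion and Future Work

The result is asymptotic, and we have not implemented the evaluator. It nests eight levels of boxes and restarts repeatedly, so its constant is large. We bound its space only by its running time. Spines are simple, and are the part most likely to be useful in practice.

Purity is essential to the construction. If goals perform input and output or update shared tables, running them early changes the behaviour of the program. Corollary 6.2 also compares two searches that use the same pure $\mathsf{eval}$. It does not say that persistent substitutions are as fast as the destructive bindings of a Prolog system.

For an interrupted search, the theorem reduces the running time to the cost of the steps that precede the interruption. Estimating the number of those steps from the text of a program remains a separate problem.

Two further questions are open here. One is whether constant overhead is possible on a pointer machine. The other is whether it is possible for the order of [8, 12], where an answer does not cause a swap and (R1) fails.

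## References

1. C. Avin, M. Bienkowski, I. Salem, R. Sama, S. Schmid, P. Schmidt. Deterministic self-adjusting tree networks using rotor walks. arXiv:2204.10754, 2022.
2. R. Brown. Calendar queues: a fast O(1) priority queue implementation for the simulation event set problem. *Commun. ACM* 31(10), 1988.
3. K. M. Chandy, J. Misra. Distributed simulation: a case study in design and verification of distributed programs. *IEEE Trans. Software Eng.* 5(5), 1979.
4. S. K. Debray, N.-W. Lin. Cost analysis of logic programs. *ACM TOPLAS* 15(5), 1993.
5. S. K. Debray, P. López-García, M. Hermenegildo, N.-W. Lin. Lower bound cost estimation for logic programs. ILPS 1997.
6. D. P. Friedman, W. E. Byrd, O. Kiselyov. *The Reasoned Schemer*. MIT Press, 2005.
7. H. N. Gabow, R. E. Tarjan. A linear-time algorithm for a special case of disjoint set union. *J. Comput. Syst. Sci.* 30(2), 1985.
8. J. Hemann, D. P. Friedman. μKanren: a minimal functional core for relational programming. Scheme Workshop 2013.
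9. A. E. Holroyd, J. Propp. Rotor walks and Markov chains. arXiv:0904.4507, 2009.
10. O. Kiselyov, C. Shan, D. P. Friedman, A. Sabry. Backtracking, interleaving, and terminating monad transformers. ICFP 2005.
11. K.-C. Lu, W. Ma, D. P. Friedman. Towards a miniKanren with fair search strategies. miniKanren Workshop 2019.
12. B. Pfingsten, J. Hemann. Visualizing miniKanren search with a fine-grained small-step semantics. arXiv:2510.15178, 2025.
13. A. van der Ploeg, O. Kiselyov. Reflection without remorse: revealing a hidden sequence to speed up monadic reflection. Haskell Symposium 2014.
14. D. Rozplokhas, D. Boulytchev. Scheduling complexity of interleaving search. FLOPS 2022. arXiv:2202.08511.
15. D. Rozplokhas, A. Vyatkin, D. Boulytchev. Certified semantics for relational programming. APLAS 2020. arXiv:2005.01018.
16. D. D. Sleator, R. E. Tarjan. Self-adjusting heaps. *SIAM J. Comput.* 15(1), 1986.
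17. G. Varghese, T. Lauck. Hashed and hierarchical timing wheels. SOSP 1987.

## A Proofs

### Proof of Lemma 3.1

Each rule of Fig. 2 advances the left substate by its own transition and keeps the successor as a substate, unless it is $\Diamond$. This gives the first claim. For the second, it suffices to show that every vertex of every state is eventually visited.

Give a vertex $u$ the rank $(\alpha,\beta)$. Here $\alpha$ is the number of its proper $\otimes$-ancestors, and $\beta$ is the length of the uninterrupted chain of $\oplus$-nodes immediately above it. By (R3), the rank of a $\oplus$-node never increases. We use lexicographic induction on the rank, over all states of the trace.

The root is visited at once. Otherwise the parent $p$ of $u$ has smaller rank, so it is eventually visited. Suppose that the first such visit misses $u$. Then $p$ is a $\oplus$-node. If this step deletes $p$, the rank of $u$ has decreased, and the induction hypothesis applies to $u$. If not, the hypothesis applies to $p$ again, and by (R1) its next visit reaches $u$. ∎

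### The history tree

For a finite prefix of the trace, build a tree by following the steps and deleting nothing.

- When a task is evaluated, replace its leaf by a vertex with two children: a leaf *marked* by this step, and the successor in the task's outcome. The second child is omitted if the successor is $\Diamond$.
- When an answer reaches a $\otimes$-node, insert a binary vertex immediately above that node, with the new task as its other child. This vertex is the new $\oplus$-node if the rule creates one, and is auxiliary otherwise.

By induction on steps, the current state is obtained from this tree, up to swaps, by removing the finished parts and contracting the vertices that are not in the state. Insertions preserve the ancestor relation between existing vertices.

Consequently, a step made during the life of a $\oplus$-node $v$ visits $v$ exactly when its mark lies below $v$. The two sides of $v$ correspond to its two subtrees.

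For a nonempty set $X$ of steps and a binary vertex $u$, let $\mu_X(u)$ be the smaller of the numbers of marks of $X$ in the two subtrees of $u$. Then

$$\sum_u \mu_X(u)\le |X|\log|X|. \tag{1}$$

Indeed, charge each vertex to the marks on its smaller side. As we move up from a mark, the number of marks below us at least doubles whenever that mark is charged.

### Proof of Lemma 3.2

Take a prefix of the trace containing $M$. By (R1), each side of $v$ receives at least $\lfloor a_v/2\rfloor$ steps of $M$. Hence $a_v\le 2\mu_M(v)+1$. By (R2) there are at most $m$ nodes in the sum. Now apply (1). ∎

### Proof of Lemma 3.3

We first show that two steps $i<j\le n$ visit at most $1+\log n$ common $\oplus$-nodes. Let these be $v_1,\dots,v_h$ from the top, and let $y_r$ count the visits to $v_r$ among steps $i+1,\dots,j$. Then $y_h\ge1$. Step $i$ entered the side of $v_r$ containing $v_{r+1}$, so (R1) gives $y_r\ge2y_{r+1}$. Hence $n\ge y_1\ge2^{h-1}$.

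Assume that $Z$ is nonempty, and let $Z_v$ be the set of its steps that visit $v$. Call two steps *neighbours* if they are consecutive in time within some $Z_v$.

The set $Z_v$ consists of the steps of $Z$ that are marked below $v$ and fall in a certain interval of time. So two steps consecutive in $Z_v$ are consecutive among all steps of $Z$ marked below $v$. They are then also consecutive among those marked below the lowest common ancestor $u$ of their two marks.

For a given $u$, each such pair has one member on the smaller side of $u$, and each member belongs to at most two consecutive pairs. By (1), there are at most $2|Z|\log|Z|$ pairs of neighbours.

A nonempty $Z_v$ contains $|Z_v|-1$ consecutive pairs. Each pair occurs for at most $1+\log n$ nodes $v$, and there are at most $n$ nodes. Therefore

$$\sum_v|Z_v|\le n+2|Z|\log|Z|\,(1+\log n). \qquad ∎$$

### Proof of Lemma 3.4

By (R3), any ancestor that $u$ gains lies above a $\otimes$-ancestor of $u$. Every $\otimes$-ancestor remains for as long as $u$ does. So $u$ never gains an open ancestor.

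Let $v_0=u,v_1,v_2,\dots$ be the chain of $\oplus$-nodes going up from $u$ when it first appears, and let $y_i$ be the number of visits to $v_i$ so far. By the first claim, $v_i$ was an ancestor of $v_{i-1}$ when the latter appeared. By (R2), $v_i$ was created earlier, so the step that created $v_{i-1}$ visited it.

That step and all $y_{i-1}$ visits to $v_{i-1}$ entered the same side of $v_i$. By (R1), $y_i\ge2y_{i-1}+1$. Hence $y_h\ge2^h-1$. ∎

### Proof of Lemma 4.1

1. If $\mathsf{split}(r)$ creates $q\ge1$ forks, then $r$ has $q+1$ disjoint subtrees of size greater than $K$. So the initial split creates at most $\lfloor|s|/K\rfloor$ forks, and the split of an expired box creates at most one. An expiry may also turn one frame into a fork. There are at most $m/K$ expiries.

2. The states that are split have total size at most $|s|+3m$, and splitting takes linear time once subtree sizes are computed. Each box step yields at most one answer. Outside the boxes, that answer creates at most one frame and one box of size 1. So all boxes together have initial size at most $|s|+4m$, and linearity gives the bound.

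3. The same count bounds the number of frames. A $\oplus$-frame keeps one side box throughout its life as a frame, and no box is the side box of two frames. By (R1), a frame whose side box makes $y$ steps is visited at most $2y+1$ times. Sum over the frames. ∎

### Proof of Lemma 4.2

We use induction on $j$. A 1-box holds one task and makes one step. Suppose that $K$-boxes have a linear implementation, where $K=b^j$. We implement a $bK$-box by the representation of Section 4. By Lemma 4.1, at most $3b$ forks are ever created in it.

The forks and end boxes form a binary tree, the *skeleton*. Each skeleton vertex owns the possibly empty spine immediately above it. An end box that replaces another takes over its vertex, so at most $6b+1$ vertices are ever needed. We number them in order of creation, and keep their spines and boxes in an array that grows by doubling.

The *code* of the skeleton records its root and, for each vertex, its ordered children and whether its spine is empty, idle or busy. It has $O(b\log b)=O(\sqrt L\log L)$ bits. Any polynomial-time function of a code and a constant number of vertex numbers can be tabulated in time $2^{O(\sqrt L\log L)}=O(N)$. We tabulate the following operations:

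- find the next busy spine on the leftmost path from a given position, or the end box if there is none;
- swap all forks above a given position;
- find the nearest nonempty spine above a given position;
- read the parent or children of a vertex, change the kind of its spine, insert a fork with a new leaf, or delete a leaf with its parent.

For $\mathsf{next}$, we scan the busy spines of the leftmost path in turn until a box is reached, and call $\mathsf{next}$ on that box.

For $\mathsf{resume}$, we resume that box, swap the forks above it by one lookup, and ascend through the scanned spines and the spine that the box belongs to or lies under. If $\Diamond$ leaves the top of a spine, we delete the fork above it and concatenate that fork's spine with the spine of the sibling. If an answer leaves the top of a spine, a lookup carries it to the next nonempty spine. That spine is either busy, and so was scanned, or idle, and so consumes the answer.

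A step makes a constant number of changes to the shape of the skeleton and the kinds of its spines. Its cost, apart from inner boxes and splitting, is therefore $O(1)$ plus $O(1)$ for each frame scanned or deleted. By Lemma 4.1 the total is $O(|s|+m)$.

The initial code is built with a constant number of lookups per skeleton vertex. Dismantling traverses the representation and dismantles the inner boxes. Both fit within the same bound. ∎

### Proof of Lemma 5.1

We use induction on the length of the call. The claim is immediate for buffers and boxes. By the definition of buffers, if $\mathsf{run}(Q)$ gives a valid report and $\mathsf{first}(Q)=(x,R)$, then $(0,x,R)$ is valid too.

For an idle spine, the first $k$ steps of the hole are silent and do not reach $\Diamond$. They leave the $\otimes$-frames unchanged. The last step, if there is one, is treated by Fig. 2. A busy spine either makes one step by Fig. 2, or passes on a request without changing the state that it represents.

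For a group we maintain the following invariant. The tree, with the orientations and counters implied by the clock, represents the state reached from $s$ in $T-T_0$ steps, and these steps are all silent if the loop continues.

If no leaf is due at some time, the leaf visited then is a buffer with a positive counter. Its step is silent and does not reach $\Diamond$. So the only effects are to decrement the counter and swap the forks on its path, and advancing the clock accounts for both.

At the first due time, Fig. 3 either applies the $\oplus$-rules to the transition of the due leaf, or stops just before that step with the leaf's request. Retiming restores the stored visit times. Each report returned is therefore valid. ∎

By Lemma 3.1, every state represented inside a process, including inside a buffer, occurs as a substate in the trace. So box steps are distinct steps of the trace, and forks are $\oplus$-nodes of the trace. The visits that the evaluator has made to a fork, explicitly or by advancing a clock, are its first visits in the trace.

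The remaining proofs use two further facts, which follow by inspection of $\mathsf{run}$.

- **(E1)** Labels and requests originate in boxes. They move towards the main loop without being copied or lost, although an answer may turn into $\circ$. In particular, every visit that the evaluator makes to a node belongs to a step already made by a box.
- **(E2)** Nothing in the third component of a report or buffer is run while that report or buffer exists. A call that extracts a request from a report returns it immediately, with its whole process as the third component. So every box, frame or fork that has issued or passed on $?z$ is not run again until $z$ has been evaluated. In particular, each task is requested at most once.

### Proof of Lemma 5.2

The bound on $F$ is Lemma 4.1 with $|s|=1$.

Only groups originate reports with a positive counter. Idle spines and buffers merely pass them on. So every buffer holds the remainder of a report returned by a call on a group.

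Assign each call on a group, and the buffer holding the remainder of its report, to the fork that was the root when the call began. After the call, this fork is either deleted or contained in the third component of the report. By (E2), it takes part in no further call while the buffer exists. Hence the buffers and the unfinished calls on groups number at most $F$ together.

By (E1), every label not yet output and every outstanding request is held by a buffer, by an unfinished call on a group, or by the one report currently being passed up. Each of these at most $F+1$ holders has at most $L$ labels and at most one request. ∎

In the setting of Lemmas 5.3 and 5.4 we have $n\le W_n\le N$. Lemma 5.2 gives $m\le n+2m/L^3+L$. Since $L\ge2$,

$$m=O(N),\qquad \log(m+1)=O(L),\qquad F=O(N/L^4). \tag{2}$$

Let $Z$ be the set of steps $i\le n$ with $c(z_i)>L^2$. Then $|Z|\le N/L^2$. By Lemma 5.1, every request that has reached the main loop belongs to a step of $Z$.

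### Proof of Lemma 5.3

We count calls by the form of their argument, including unfinished calls.

*Boxes.* A finished call makes a step or issues a request. So there are at most $m+|Z|+F+2=O(N)$ calls.

*Busy spines.* Each call scans at least one $\oplus$-frame. In a finished call, the scan of a frame leads to a visit or to a request. If it leads to $?z$, then $z$ is the next task of the substate rooted at that frame. By (E2), $z$ has been evaluated before the frame is scanned again, so the next scan cannot lead to a request.

A frame with $y$ visits is therefore scanned at most $2y+2$ times. By Lemma 4.1, both scans and calls number $O(N)$.

*Groups.* At most $F$ calls are unfinished. Each of the others ends for at least one of four reasons.

1. *A window is completed.* Every tick of a group's clock is a visit to its current root, and different ticks give different visits. By (E1) and Lemma 3.2, applied to the $m$ box steps, all clocks together advance by $O(NL)$. So $O(N)$ windows are completed.

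2. *A fork is deleted.* This happens at most $F$ times.

3. *An answer is returned.* By normalization, the caller is a spine or the main loop. An idle spine consumes the answer and the main loop outputs it, so these callers account for at most $m$ calls. Calls from busy spines number $O(N)$, as shown above.

4. *A request $?z$ is returned.* Let $v$ be the root. By (E2), the pair $(v,z)$ occurs only once, and each fork occurs with at most one request that is still outstanding. For the other requests, the step that evaluates $z$ belongs to $Z$. This step visits $v$, because $z$ is the next task of a substate rooted at $v$. By Lemma 3.3, the number of calls is at most
$$F+n+2|Z|(1+L)^2=O(N).$$

*Idle spines.* Such a call runs its hole once, and the hole is a box, a group or a buffer. The first two cases have been counted.

Every buffer is created by $\mathsf{first}$, called from a busy spine or from a group. Busy spines create $O(N)$ buffers. A buffer created by a group remains a leaf of a group until a group runs it, unless a collapse releases it. There are at most $F$ collapses. So idle spines run $O(N)$ buffers, and there are $O(N)$ calls on idle spines.

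*Buffers.* Each call destroys a buffer, so it remains to count the buffers created by groups. A due buffer has counter 0. Hence a group creates a buffer only after running a leaf that is not a buffer, and those calls have all been counted. ∎

### Proof of Lemma 5.4

Suppose that at some moment $v$ is a proper ancestor of the fork $u$ within a group. Then $v$ is an open ancestor of $u$, say the $h$-th from below when $u$ first appeared. The substate represented at $v$ already contains $u$. So, by Lemma 3.4, the evaluator has made at least $2^h-1$ visits to $v$. By (E1) it has made at most $m$.

Thus, over its whole life, $u$ has at most $\log(m+1)=O(L)$ distinct ancestors within its groups. In particular, periods are $O(N)$ and due times have $O(L)$ bits.

After its creation, $u$ is retimed in only two cases. Either its group is merged into another, which gives it a new such ancestor, or one such ancestor is deleted. So $u$ is retimed $O(L)$ times and belongs to $O(L)$ groups. A subtree with $q$ forks has $q+1$ leaves. All retiming therefore costs $O(FL)$, plus $O(1)$ for each call on a leaf.

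Every new group has a new fork, so initializing the queues costs $O(FL)$. Each group doubles $H$ at most $O(L)$ times. Charging the re-entered leaves to the forks of the group gives a total of $O(FL^2)$.

Allocating the arrays and advancing through them take time linear in the number of completed windows, which is $O(N)$ by the proof of Lemma 5.3. An entry moves from a list to a slot at most once per insertion. All other queue operations take constant time per call or per retimed leaf. By (2) and Lemma 5.3, the total is $O(N)$. ∎

### Proof of Theorem 5.5

First suppose that $W_n\le N$, and consider any moment before the $n$-th label is output.

Preprocessing takes $O(N)$ time. Boxes, splitting and the deletion of frames take $O(N)$ time by Lemmas 4.1 and 4.2 and by (2). The remaining work on spines, and the constant overhead of each call, take $O(N)$ time by Lemma 5.3. The calendars are covered by Lemma 5.4, and output takes $O(n)$ time.

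It remains to count $\mathsf{eval}$. Running it under an instruction counter changes its cost by a constant factor. Each of $z_1,\dots,z_n$ is attempted at most once and evaluated by the main loop at most once. These tasks cost $O(W_n)$.

By Lemma 5.1, any later task has only been attempted, at cost $O(L^2)$. Such a task has a label waiting to be output, has an outstanding request, or is the task currently being processed. By Lemma 5.2 there are $O(L(F+1))$ of them. Their total cost is

$$O\big(L^3(F+1)\big)=O(N/L+L^3)=O(N).$$

So there is an absolute constant $C_0$ such that fewer than $C_0N$ instructions have been executed at any such moment. By Lemma 5.1, the evaluator does not stop before the trace ends. It therefore outputs the $n$-th label within $C_0N$ instructions.

Now run this evaluator from scratch for $N=4,8,16,\dots$, allowing $C_0N$ instructions each time and suppressing labels that have already been output. By Lemma 5.1, every run outputs a prefix of the correct sequence. The first run with $N\ge W_n$ outputs at least $n$ labels, and it has $N\le4W_n$. The total time up to its end is a geometric sum, which is $O(W_n)$.

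If $d$ is finite, the report containing the last label has third component $\Diamond$, and we halt on outputting that label. ∎

### Proof of Corollary 6.1

The first claim is a case of the theorem. If $c(z)\le c$ for all tasks, the $n$-th label is ready after $Ccn$ instructions of the evaluator. Put the labels in a queue, and release one after every $Cc$ instructions. ∎

### Proof of Corollary 6.2

We claim that, from any state with a finite trace, depth-first search terminates and has the same multisets of evaluated tasks and of answers as interleaving search. Use induction on the length of the trace, and then on the size of the state.

For a task, both searches make the same first step. For $s_1\oplus s_2$, each search runs $s_1$ and $s_2$ to the end and passes on their answers. For $s\otimes g$, each search runs $s$ to the end and runs $\langle g,e\rangle$ once for every answer $e$ of $s$, counted with multiplicity. In each case the induction hypothesis applies to the constituent runs.

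Depth-first search therefore spends exactly $W_d$ instructions in $\mathsf{eval}$, and Theorem 5.5 gives the result. ∎
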